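# Nearly Linear Fixable Assignments and Their Computation for Integer Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study locally fixable assignments of a system of $m$ linear inequalities in $n$ variables over $\{0,\dots,d\}$. Kimura and Makino showed that a non-trivial *linear* such assignment, if one exists, can be found in time polynomial in $m$, $n$, $d$ and the magnitude of the data. Here linearity refers to the cone defined by the clause matrix of a Boolean encoding with $N=nd$ variables. We improve both the reach and the running time of their result. We compute a locally fixable assignment, not necessarily linear, that assigns every variable reached by the cone of *any* matrix obtained by changing the nonzero entries by less than $1/(6N)$. The number of arithmetic steps is $\rho\cdot\mathrm{poly}(m,n,d)$, where $\rho$ is the largest ratio between the absolute values of two nonzero coefficients in one inequality. Moreover, every system that can be solved by repeated linear assignments is solved in $\mathrm{poly}(m,n,d)$ steps, whatever its coefficients. The radius $1/(6N)$ is optimal up to a logarithmic factor under the exponential time hypothesis, and the exponent of $\rho$ is optimal under its strong version.

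## 1 Introduction

An instance of the constraint satisfaction problem (CSP) asks for values of finitely many variables that meet a given list of constraints. Two basic cases are the Boolean satisfiability problem (SAT), whose constraints are clauses, and integer linear systems
$$Gx\ge h,\qquad x\in D^n,\tag{1}$$
where $G=(g_{ij})\in\mathbb Z^{m\times n}$, $h\in\mathbb Z^m$ and $D=\{0,1,\dots,d\}$. Both are NP-hard. Systems with two variables per inequality remain NP-hard when $d$ is written in binary [18], although they, and more generally q-Horn systems, admit pseudo-polynomial time algorithms [4, 13].

A standard way to shrink an instance is to assign some variables without affecting satisfiability. For SAT, the autark assignments of Monien and Speckenmeyer [20] serve this purpose. Since finding them is NP-hard, Kullmann [16] introduced linear autark assignments. These are the sign patterns of the vectors $y$ with $My\ge0$, where $M$ is the signed clause–variable matrix. Van Maaren [22] studied the formulas that they solve. If $M$ ranges over all real matrices with the same sign pattern, then every autark assignment arises in this way [17].

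Kimura and Makino [14, 15] carried this theory over to integer linear systems, building on the notion of fixability of Bordeaux, Cadoli and Mancini [5]. Their main algorithmic result [14, Theorem 8 and Section 5] finds a non-trivial linear locally fixable assignment of (1), if there is one. It takes time polynomial in $m$, $n$, $d$ and the largest absolute value $\eta$ of an entry of $G$ or $h$. To our knowledge, this has not been improved. The algorithm uses one fixed matrix $M$, and its dependence on $\eta$ comes from a knapsack-type separation problem.

Some nearby relaxations have been studied for SAT. Finding a solution is NP-hard under the promise that some assignment satisfies a fraction $1/2-\varepsilon$ of the literals of every clause, for any constant $\varepsilon>0$ [2]. Random walks give exponential time algorithms for promises of this type [7]. There all variables have the same weight, whereas the weights $|y_j|$ below are unknown and may differ exponentially. Boros, Crama, Hammer and Saks [6] found a threshold between tractability and hardness for a different parameter, which measures the distance from the q-Horn class.

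### The results in this paper

Let $N=nd$ be the number of Boolean variables in the encoding of (1) used in [14]. Let
$$\rho=\max\{|g_{ij}|/|g_{ik}| \;:\; g_{ij}g_{ik}\ne0\},$$
with $\rho=1$ if $G=0$. For $G\neq 0$ we have $\rho\le\eta$, and $\rho$ may be constant while $\eta$ is exponential.

We call a vector $y$ *$\varepsilon$-linear* if $My\ge0$ for some matrix $M$ obtained from the clause matrix by changing each nonzero entry by less than $\varepsilon$. The matrix is not given, and the set of these vectors is in general not convex. Let $V^*$ be the union of the supports of all $1/(6N)$-linear vectors. It contains every variable assigned by any number of applications of the algorithm of [14]. It may consist of all variables even when that algorithm assigns none. We prove the following.

1. A locally fixable assignment that assigns all variables of $V^*$ can be computed in $\rho\cdot\mathrm{poly}(m,n,d)$ steps (Theorem 2).
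2. The system (1) can be solved in $2^{N-|V^*|}\,\mathrm{poly}(m,n,d)$ steps, independently of $\rho$ and $\eta$ (Theorem 3). In particular, the 0-1 systems solvable by repeated linear assignments are solvable in strongly polynomial time.
3. Under the exponential time hypothesis (ETH), the radius $1/(6N)$ in these results cannot be replaced by $\omega(\log N)/N$ (Theorem 4).
4. Deciding whether a non-trivial *linear* locally fixable assignment exists is coNP-hard even for $d=1$ and $\rho<2$. Thus, unless $\mathrm P=\mathrm{NP}$, the output in the first result cannot be required to be linear. Under the strong exponential time hypothesis (SETH), its factor $\rho$ cannot be replaced by $\rho^{1-\delta}$ for any constant $\delta>0$ (Theorem 5).

The first result is our main theorem. We do not optimize the polynomial factors, and we leave open the radii between $1/(6N)$ and $O(\log N)/N$.

The algorithm combines four known techniques. We multiply constraints by variables, as in the relaxations of Sherali and Adams [21] and Lovász and Schrijver [19]. We round the resulting matrix by adapting the sign-flipping argument in Bang's solution of the plank problem [3]. We replace exact separation by the round-or-cut scheme of Carr, Fleischer, Leung and Phillips [8]. Finally, we test fixability with trimmed lists of subset sums, as in Kellerer, Mansini, Pferschy and Speranza [12].

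## 2 Integer linear systems and locally fixable assignments

This section sets up notation and recalls the encoding of [14].

Let $\Phi$ be a CNF on a set $V$ of $N\ge1$ variables. We regard clauses and partial assignments as sets of literals without complementary pairs. A partial assignment $T$ makes its members true, and $V(T)$ is the set of variables it assigns. It is *non-trivial* if $T\neq\emptyset$. We say that $T$ *breaks* a clause if it makes some literal of the clause false and none true. It is *autark* if it breaks no clause of $\Phi$. Overwriting a solution by an autark assignment gives a solution, so autark assignments preserve satisfiability.

Let $y\in\mathbb R^V$. For a literal $\ell$ of the variable $j$, put $y_\ell=y_j$ if $\ell$ is positive and $y_\ell=-y_j$ otherwise. Define
$$T(y)=\{\ell: y_\ell>0\},\qquad y(c)=\sum_{\ell\in c}y_\ell,\qquad |y|(c)=\sum_{\ell\in c}|y_\ell|.$$
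The clause matrix $M_\Phi$ is the $\{0,\pm1\}$-matrix with $(M_\Phi y)_c=y(c)$.

To encode (1), where $m,n,d\geq 1$, take Boolean variables $x_{jp}$ meaning $x_j\ge p$, for $1\le j\le n$ and $1\le p\le d$. They are linked by the *order clauses* $x_{jp}\vee\overline x_{j,p+1}$ for $p<d$.

Consider one inequality of (1). Let $J_+$ and $J_-$ index its positive and negative coefficients, and let $J=J_+\cup J_-$. A point $u\in D^J$ is *extreme infeasible* if it violates the inequality, while the points $u+e_j$ ($j\in J_+$, $u_j<d$) and $u-e_j$ ($j\in J_-$, $u_j>0$) all satisfy it. Such a point gives the clause
$$c_u=\bigvee_{j\in J_+:\,u_j<d}x_{j,u_j+1}\ \vee\bigvee_{j\in J_-:\,u_j>0}\overline x_{j,u_j}.$$
The *CNF of the system* consists of the order clauses and the clauses $c_u$ of all inequalities. Its solutions are exactly the encodings of the solutions of (1). It may have exponentially many clauses.

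**Definition 1** (following [14]). *Let $\Phi$ be the CNF of (1). A partial assignment is* locally fixable *if it is autark for $\Phi$. It is* linear *if it equals $T(y)$ for some $y$ with $M_\Phi y\ge0$.*

For $d=1$, the clauses of an inequality form its prime CNF. Hence, by [14, Theorem 3], this agrees with the original definition: no other values of the same variables allow a completion of some inequality that $T$ excludes.

**Example 1.** Let $d=1$ and $K\ge1$. The inequality $(K+1)x_1+(K+2)x_2+(K+3)x_3\ge2K+4$ has the CNF $(x_1\vee x_2)x_3$. The vector $(1,-1,0)$ shows that $(x_1,x_2)=(1,0)$ is linear. Here $\rho\le2$, while $\eta=2K+4$.

By *linear reduction* we mean the repeated substitution of non-trivial linear assignments, each taken with respect to the remaining variables and clauses. A substitution deletes the clauses it touches and leaves the others unchanged.

Replacing $x_j$ by $d-x_j$ amounts to renaming $x_{jp}$ as $\overline x_{j,d+1-p}$, and this preserves the order clauses. When treating a single inequality, we may therefore assume $J_-=\emptyset$. Given a violating point $v$, we can then raise each coordinate in turn as far as possible in $D$ while keeping the inequality violated. This *greedy extension* yields an extreme infeasible point $u\ge v$ with $O(N)$ additions and comparisons. The clause $c_u$ is false at $v$.

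In our time bounds, a *step* is an elementary machine operation, or an addition, subtraction or comparison of numbers that are signed sums of $O(N)$ entries of $G$ and $h$. The bit complexity is thus larger only by a factor polynomial in $\log N$ and the input length.

## 3 Nearly linear assignments

In this section, $\Phi$ is an arbitrary CNF. We enlarge the class of linear vectors and establish the properties needed later.

**Definition 2.** *Let $0<\varepsilon\le1$. A vector $y\in\mathbb R^V$ is* $\varepsilon$-linear *if $My\ge0$ for some matrix $M$ that vanishes wherever $M_\Phi$ does and differs from $M_\Phi$ by less than $\varepsilon$ in every entry. We write $V_\varepsilon(\Phi)$ for the union of the supports of all $\varepsilon$-linear vectors, and put $V^*=V_{1/(6N)}(\Phi)$.*

The next lemma is a form of Gerlach's description of interval linear inequalities [9].

**Lemma 1.** *A vector $y$ is $\varepsilon$-linear if and only if*
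$$y(c)+\varepsilon|y|(c)>0\qquad\text{for every }c\in\Phi\text{ with }|y|(c)>0.\tag{2}$$

*Proof.* The rows of $M$ can be chosen independently. If $|y|(c)=0$, then $(My)_c=0$. Otherwise $(My)_c$ ranges over the open interval with center $y(c)$ and radius $\varepsilon|y|(c)$. This interval contains a nonnegative number exactly when its upper end is positive. □

A clause $c$ is broken by $T(y)$ exactly when $y(c)=-|y|(c)<0$. Hence $\varepsilon$-linear vectors give autark assignments, and for $\varepsilon=1$ they give all of them.

**Example 2.** For literals $k,\ell,\ell'$ on distinct variables, put
$$[k=\ell]:=(k\vee\overline\ell)(\overline k\vee\ell),\qquad [k=\ell+\ell']:=(k\vee\overline\ell\vee\overline{\ell'})(\overline k\vee\ell\vee\ell').$$
In the system $M_\Phi y\ge0$, these pairs of clauses impose $y_k=y_\ell$ and $y_k=y_\ell+y_{\ell'}$, respectively. For $t\ge6$, let $\Phi$ consist of
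$$[b_s=a_s]\ \ (0\le s\le t),\qquad[a_{s+1}=a_s+b_s]\ \ (0\le s<t),\qquad[b_t=a_t+a_0].$$
Then $M_\Phi y\ge0$ forces $y=0$, so linear reduction assigns nothing. Now take $y_{a_s}=y_{b_s}=2^s$. The only clause with $y(c)<0$ is $b_t\vee\overline a_t\vee\overline a_0$. For this clause, $y(c)=-1$ and $|y|(c)=2^{t+1}+1>6N$, since $N=2t+2$. Thus $V^*=V$.

From now on, let $R=\lceil N\log_2(7N^2)\rceil$.

**Lemma 2.**

(i) *For every $\varepsilon\in(0,1]$, the set $V_\varepsilon(\Phi)$ contains all variables assigned in any run of linear reduction.*

(ii) *There is a $1/(6N)$-linear vector $y^*$ with support $V^*$ such that $2^{-R}\le|y^*_j|\le1$ for all $j\in V^*$.*

*Proof.* We use the usual composition of autark assignments [16]. Let $y$ be $\varepsilon$-linear, and let $\Phi'$ consist of the clauses that avoid its support. Let $y'$ vanish on that support and be $\varepsilon$-linear for $\Phi'$. Then $y+\delta y'$ is $\varepsilon$-linear for $\Phi$ when $\delta>0$ is small. Indeed, the strict inequalities (2) persist for the clauses outside $\Phi'$, and on $\Phi'$ only $\delta y'$ contributes.

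Statement (i) follows by induction, because linear vectors are $\varepsilon$-linear.

We may also obtain $y'$ from any $\varepsilon$-linear vector for $\Phi$ by setting its entries on the support of $y$ to zero. So the supports of $\varepsilon$-linear vectors are closed under union, and some $1/(6N)$-linear vector has support $V^*$. If $V^*=\emptyset$, we are done. Otherwise fix the signs of this vector, and consider the following linear system in the unknowns $w_j=|y_j|$, $j\in V^*$:
$$w_j\ge1,\qquad 6N\,y(c)+|y|(c)\ge1\quad\text{for all clauses $c$ meeting }V^*.$$
It is feasible by scaling, and its solution set has a vertex. The coefficients are integers of absolute value at most $7N$. By Cramer's rule, the coordinates of a vertex are at most $N!\,(7N)^N\le2^R$. Dividing by $2^R$ proves (ii). □

## 4 Computing an autark assignment for CNFs given by an oracle

This section contains the core of our algorithms. Throughout it, $\varepsilon=1/(6N)$.

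The formula $\Phi$ is accessed only through a *clause oracle*. Given a partial assignment $T$, such an oracle either returns a clause of $\Phi$ broken by $T$, or stops the whole computation. In particular, it has to stop if $T$ is autark.

**Theorem 1.** *There is a deterministic algorithm that, given $V$ and any clause oracle for a CNF $\Phi$ on $V$, makes the oracle stop within $\mathrm{poly}(N)$ queries and $\mathrm{poly}(N)$ bit operations. Every query $T$ satisfies $V(T)\supseteq V^*$.*

Before the proof, we introduce a relaxation. For a nonempty set $U\subseteq V$, let $L(U)$ be the set of literals on $U$. The unknown is a symmetric matrix $Z$ indexed by $L(U)$. For $i,j\in U$, let $W_{ij}$ denote the sum of the four entries $Z_{k\ell}$ in which $k$ is a literal of $i$ and $\ell$ is a literal of $j$. For $\psi\subseteq\Phi$, let $Q(U,\psi)$ be the polyhedron defined by
$$Z_{k\ell}\ge0,\qquad Z_{\ell\overline\ell}=0,\qquad W_{jj}\le1\qquad(k,\ell\in L(U),\ j\in U),\tag{3}$$
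$$2W_{ij}\le2^rW_{ii}+2^{-r}W_{jj}\qquad(i,j\in U,\ r\in\mathbb Z,\ |r|\le R+N),\tag{4}$$
$$\sum_{\ell\in c\cap L(U)}\bigl((1+\varepsilon)Z_{k\ell}-(1-\varepsilon)Z_{k\overline\ell}\bigr)\ge0\qquad(c\in\psi,\ k\in L(U)).\tag{5}$$
Let $P(U,\psi)$ consist of the points of $Q(U,\psi)$ that also satisfy
$$W_{jj}\ge4^{-R}/N\qquad(j\in U).\tag{6}$$
Each constraint has encoding length $\mathrm{poly}(N)$, and there are only $\mathrm{poly}(N)$ constraints of types (3), (4) and (6).

We first show that an empty relaxation lets us discard a variable.

**Lemma 3.** *Suppose that $V^*\subseteq U$ and $P(U,\psi)=\emptyset$. Then a variable in $U\setminus V^*$ can be found in time polynomial in $N$ and $|\psi|$.*

*Proof.* For each $j\in U$, compute $\omega_j=\max\{W_{jj}:Z\in Q(U,\psi)\}$ by linear programming. The maximum exists, since $0\in Q(U,\psi)$ and $W_{jj}\le1$. If every $\omega_j$ were at least $4^{-R}$, the average of the $|U|$ maximizers would lie in $P(U,\psi)$. Hence $\omega_j<4^{-R}$ for some $j$.

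We claim that such a $j$ is not in $V^*$. Take $y^*$ from Lemma 2, and put $p_\ell=\max(y^*_\ell,0)$ and $Z_{k\ell}=p_kp_\ell$. Then $W_{ij}=|y_i^*||y_j^*|$, so (3) and (4) hold. As the support of $y^*$ lies in $U$, the left side of (5) equals
$$p_k\bigl(y^*(c)+\varepsilon|y^*|(c)\bigr)\ge0.$$
Thus $Z\in Q(U,\psi)$, and $\omega_j\ge(y_j^*)^2\ge4^{-R}$ for every $j\in V^*$. □

The next lemma is the rounding step. It is here that the value of $\varepsilon$ matters.

**Lemma 4.** *Given a rational symmetric matrix $Z$ satisfying (3), (4) and (6), we can compute in polynomial time an assignment $T$ with $V(T)=U$ and the following property. For every clause $c$ broken by $T$, the matrix $Z$ violates the inequality in (5) for $c$ and some $k\in T$.*

*Proof.* For $j\in U$, choose the integer $r_j$ for which $\theta_j=2^{r_j}$ satisfies
$$1\le\delta_j<4,\qquad\text{where }\delta_j=\theta_j^2W_{jj}.$$
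By (3) and (6), we have $0\le r_j\le R+N$. Apply (4) with $r=r_i-r_j$ and multiply by $\theta_i\theta_j/2$. This gives
$$\theta_i\theta_jW_{ij}\le\frac{\delta_i+\delta_j}2\le\min\Bigl\{4,\ \frac52\delta_i\Bigr\}.\tag{7}$$

Put $\theta_\ell=\theta_j$ for both literals $\ell$ of $j$. For an assignment $T$ with $V(T)=U$, define
$$F(T)=\sum_{k,\ell\in T}\theta_k\theta_\ell Z_{k\ell},\qquad s_\ell=\sum_{k\in T}\theta_kZ_{k\ell}\quad(\ell\in L(U)).$$
Since $Z$ is nonnegative, (7) implies $0\le F(T)\le4N^2$. For a literal $\ell$ of the variable $i$, it also implies
$$\theta_i(s_\ell+s_{\overline\ell})\le\sum_{j\in U}\theta_i\theta_jW_{ij}\le\frac52N\delta_i.\tag{8}$$

Suppose that $\ell\in T$, and let $T'$ be obtained by replacing $\ell$ with $\overline\ell$. The terms of $F(T)$ involving $\ell$ add up to $2\theta_is_\ell-\theta_i^2Z_{\ell\ell}$. Because $Z_{\ell\overline\ell}=0$, the terms of $F(T')$ involving $\overline\ell$ add up to $2\theta_is_{\overline\ell}+\theta_i^2Z_{\overline\ell\,\overline\ell}$, where $s$ still refers to $T$. As $W_{ii}=Z_{\ell\ell}+Z_{\overline\ell\,\overline\ell}$, we obtain
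$$F(T')-F(T)=\delta_i-2\theta_i(s_\ell-s_{\overline\ell}).\tag{9}$$

Start from any $T$ with $V(T)=U$. While some $\ell\in T$ satisfies
$$s_\ell-s_{\overline\ell}\le\varepsilon(s_\ell+s_{\overline\ell}),$$
replace it with $\overline\ell$ and update $s$. By (8) and (9), each replacement increases $F$ by at least
$$\delta_i-5\varepsilon N\delta_i=\delta_i/6\ge1/6.$$
So the process ends after at most $24N^2$ replacements, and then
$$(1+\varepsilon)s_{\overline\ell}-(1-\varepsilon)s_\ell<0\qquad\text{for all }\ell\in T.\tag{10}$$

Let $c$ be broken by the final $T$. The set $c\cap L(U)$ is nonempty, and the complements of its members lie in $T$. Applying (10) to these complements yields
$$\sum_{k\in T}\theta_k\sum_{\ell\in c\cap L(U)}\bigl((1+\varepsilon)Z_{k\ell}-(1-\varepsilon)Z_{k\overline\ell}\bigr)=\sum_{\ell\in c\cap L(U)}\bigl((1+\varepsilon)s_\ell-(1-\varepsilon)s_{\overline\ell}\bigr)<0.$$
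Hence one of the inner sums on the left is negative. □

We use the ellipsoid method in the following form [10, Theorem 6.4.1]. Suppose that a polyhedron in $\mathbb R^q$ is defined by rational inequalities of encoding length at most $B$ each, and is given by $q$, $B$ and a strong separation oracle. Then a deterministic algorithm finds a point in it, or reports that it is empty, in oracle time polynomial in $q$ and $B$.

*Proof of Theorem 1.* We maintain a set $U\supseteq V^*$, initially $V$. If $U=\emptyset$, we query the empty assignment. It breaks no clause, so the oracle stops.

Otherwise we run the ellipsoid method for $P(U,\Phi)$ and answer each separation query $Z$ as follows.

- If $Z$ violates (3), (4) or (6), return a violated inequality.
- If not, compute $T$ by Lemma 4 and pass it to the clause oracle. Unless the oracle stops, it returns a clause $c$ broken by $T$. Return an inequality (5) for $c$ that $Z$ violates.

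Repeated separation queries receive the same answer. Until the clause oracle stops, all answers are correct for $P(U,\Phi)$. The run therefore has length $\mathrm{poly}(N)$.

Suppose that the run ends with a point of $P(U,\Phi)$. We apply the above procedure to that point. No violated inequality exists, so the clause oracle must stop.

Suppose instead that the run reports emptiness. Let $\psi$ be the set of the $\mathrm{poly}(N)$ clauses returned during the run. Every answer was also correct for $P(U,\psi)$, which has the same dimension parameter and encoding bound. The same run is thus a valid run for $P(U,\psi)$, and so $P(U,\psi)=\emptyset$. By Lemma 3, we delete a variable outside $V^*$ from $U$, and start again.

There are at most $N$ deletions. Every query to the clause oracle has $V(T)=U\supseteq V^*$. □

## 5 Computing a locally fixable assignment for integer linear systems

We now apply Theorem 1 to the CNF $\Phi$ of (1), with two different oracles. The first one tests local fixability exactly. It relies on the following version of list trimming [12].

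**Lemma 5.** *Let $\gamma_1,\dots,\gamma_q$ and $g$ be positive numbers, let $\Gamma=\sum_t\gamma_t$, and let $\alpha$ be a number. With $O((q+1)(1+\Gamma/g))$ additions, subtractions, comparisons and list operations, we can find a subset whose sum lies in $[\alpha,\alpha+g)$, or conclude that there is none.*

*Proof.* We build sorted lists $\Lambda_t$ of subset sums of $\gamma_1,\dots,\gamma_t$, starting from $\Lambda_0=\{0\}$. The invariant is that every interval $[\beta,\beta+g)$ containing such a subset sum contains a member of $\Lambda_t$.

The merged list $\Lambda_{t-1}\cup(\Lambda_{t-1}+\gamma_t)$ satisfies the invariant. Whenever three consecutive members $s<s'<s''$ satisfy $s''-s\le g$, delete $s'$. An interval $[\beta,\beta+g)$ containing $s'$ contains $s$ or $s''$, so the invariant is preserved. All deletions can be made in one linear scan with a stack.

In the resulting list $\Lambda_t$, members two positions apart differ by more than $g$. Hence $|\Lambda_t|\le2\Gamma/g+2$. Finally we search $\Lambda_q$, and recover a subset by back pointers. □

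**Lemma 6.** *Given a partial assignment $T$, we can find a clause of $\Phi$ broken by $T$, or conclude that $T$ is locally fixable, in $O(\rho\,mnN^2)$ steps.*

*Proof.* Check the order clauses directly, and suppose that none is broken. Consider one inequality, written after reflection as
$$\sum_{j\in J}g_jx_j\ge h_0,\qquad g_j>0\ \ (j\in J).$$
Since no order clause is broken, there are integers $0\le a_j\le b_j\le d$ such that $T$ sets $x_{jp}=1$ for $p\le a_j$, sets $x_{jp}=0$ for $p>b_j$, and leaves the other $x_{jp}$ unassigned. Therefore $T$ breaks $c_u$ if and only if $u\ge a$ and $b_j\le u_j<d$ for some $j\in J$.

Fix $j\in J$ with $b_j<d$. We claim that an extreme infeasible $u$ satisfying these conditions for $j$ exists if and only if some $v\in D^J$ satisfies
$$v\ge a,\qquad b_j\le v_j\le d-1,\qquad h_0-g_j\le\sum_{k\in J}g_kv_k<h_0.\tag{11}$$
Given $u$, take $v=u$. Conversely, given $v$, let $u$ be its greedy extension. Since $v+e_j$ satisfies the inequality, we have $u_j=v_j$, and $u$ is as required.

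The first two conditions of (11) describe a box. Its points arise from its lowest corner by at most $N$ unit increments, each of weight at most $\rho g_j$. The last condition prescribes an interval of length $g_j$. Lemma 5 thus solves (11) in $O(\rho N^2)$ steps. We repeat this for every inequality and every $j$. □

Together with Theorem 1, this gives our main result.

**Theorem 2.** *For every integer linear system (1), a locally fixable assignment $T$ with $V(T)\supseteq V^*$ can be computed in $\rho\cdot\mathrm{poly}(m,n,d)$ steps. In particular, $T$ assigns every variable assigned in any run of linear reduction, and it is non-trivial whenever a non-trivial linear locally fixable assignment exists.*

*Proof.* Use Lemma 6 as the clause oracle in Theorem 1, stopping exactly when the query is locally fixable. Output the last query. The second assertion follows from Lemma 2(i). □

Matrices with entries in $\{0,\pm1\}$ have $\rho=1$. The polynomial case of [14, Theorem 8] thus extends to all 0-1 systems with polynomially bounded $\rho$, provided that the output need not be linear.

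If the goal is to solve the system, fixability need not be certified at all. This removes the factor $\rho$.

**Theorem 3.** *Let $\kappa=N-|V^*|$. Without knowing $\kappa$, we can find a solution of (1), or conclude that none exists, in $2^\kappa\,\mathrm{poly}(m,n,d)$ steps. In particular, if some run of linear reduction leaves only $O(\log N)$ variables unassigned, then $\mathrm{poly}(m,n,d)$ steps suffice.*

*Proof.* We describe a clause oracle. A query $T$ from Theorem 1 has at most $2^\kappa$ extensions to a full assignment. For each extension, check the order clauses and then the inequalities. In $O(mN)$ steps, this gives either a solution of (1) or, by greedy extension when an inequality fails, a clause of $\Phi$ that the extension falsifies.

If a solution appears, output it and stop. If one of the falsified clauses contains a variable of $V(T)$, then $T$ breaks it, and we return it. In the remaining case, every assignment to $V\setminus V(T)$ falsifies a clause of $\Phi$ whose variables all lie in $V\setminus V(T)$. We then report infeasibility and stop.

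Theorem 1 gives the time bound, and Lemma 2(i) gives the last assertion. □

This proof uses only that each constraint can be evaluated and is monotone, in a known direction, in each variable. It therefore applies to nonlinear constraints of this kind as well, with one evaluation counted as a step.

The dependence on $d$ in Theorem 3 cannot be made polynomial in $\log d$ unless $\mathrm P=\mathrm{NP}$. Indeed, consider a feasible system with two variables per inequality. Its clauses have at most two literals, so the $\pm1$ vector of any solution is linear, and $\kappa=0$. Solving such systems is NP-hard [18].

## 6 Limits of the computation

We finally examine how far the results can be strengthened. All systems in this section have $d=1$. An explicit CNF is a 0-1 system with $\rho=1$, one inequality for each clause, and the CNF of that system is the original one.

We begin with the radius. Recall that ETH asserts that, for some $\gamma>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$ [11]. The construction uses chains of implications, in the spirit of the hardness result in [6].

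**Theorem 4.** *Let $0<f(N)\le N$. Suppose that a polynomial time algorithm finds a solution of every explicitly given CNF $\Phi$ on $N$ variables that is satisfiable and has $V_{f(N)/N}(\Phi)=V$.*

(i) *If $f(N)\ge N^\delta$ for a constant $\delta>0$, then $\mathrm P=\mathrm{NP}$.*

(ii) *If $f(N)/\log N\to\infty$, then ETH fails.*

*Proof.* Let $\varphi$ be a 3-CNF on $\nu$ variables, and let $t\ge1$ be an integer. For each of the $2\nu$ literals $\ell$, introduce variables $z_{\ell,1},\dots,z_{\ell,t}$, and write $z_{\ell,0}=\ell$. Let $\Phi$ consist of the clauses
$$z_{\ell,s-1}\vee\overline z_{\ell,s}\quad(\text{all }\ell,\ 1\le s\le t),\qquad\bigvee_{\ell\in c}z_{\ell,t}\quad(c\in\varphi).$$
It has $N=(2t+1)\nu\le3t\nu$ variables, and each of its solutions satisfies $\varphi$.

Conversely, fix a solution of $\varphi$. Define $y$ by giving $z_{\ell,s}$ the value $(1+1/t)^s$ if $\ell$ is true, and $-1$ if $\ell$ is false. This is consistent for $s=0$. We check (2) with $\varepsilon=1/t$.

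- A chain clause of a false literal has $y(c)=0$.
- A chain clause of a true literal has $y(c)=-(1+1/t)^{s-1}/t>-|y|(c)/t$.
- Every other clause has $y(c)\ge(1+1/t)^t-2\ge0$.

So $y$ is $(1/t)$-linear with full support, and $T(y)$ satisfies $\Phi$.

If $f(N)\ge3\nu$, then $f(N)/N\ge1/t$. In that case we can decide $\varphi$ by running the assumed algorithm on $\Phi$ up to its time bound and checking the output.

For (i), take $t=(3\nu)^{\lceil1/\delta\rceil}$. For (ii), fix any rational $\gamma>0$ and take $t=2^{\lceil\gamma\nu\rceil}$. Then $\log_2N\ge\gamma\nu$, so $f(N)\ge3\nu$ for all large $\nu$. The running time is $2^{O(\gamma\nu)}\mathrm{poly}(\nu)$, where the constant in the exponent is independent of $\gamma$. This contradicts ETH. □

We next turn to the coefficients. Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_q\le b$ has sum $b$. Abboud, Bringmann, Hermelin and Shabtay [1] proved that, under SETH, for every $\delta>0$ there is $\gamma>0$ such that it cannot be solved in time $O(b^{1-\delta}2^{\gamma q})$.

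**Theorem 5.**

(i) *For 0-1 systems with $\rho<2$, it is coNP-hard to decide whether a non-trivial linear locally fixable assignment exists. It is also coNP-hard to decide whether linear reduction can assign all variables.*

(ii) *Consider algorithms that return, for every 0-1 system, a locally fixable assignment that is non-trivial whenever a non-trivial linear one exists. Unless $\mathrm P=\mathrm{NP}$, none runs in polynomial time. Under SETH, none runs in time $\rho^{1-\delta}$ times a polynomial in the input length, for any constant $0<\delta<1$.*

*Proof.* (i): We reduce from the following problem. Given nonnegative integers $a_1,\dots,a_q,b,r$, do exactly $r$ of the $a_j$ add up to $b$? It is NP-hard, as one sees by padding a Subset Sum instance with zeros. Put
$$K=1+b+\sum_ja_j,\qquad g_0=K,\qquad g_j=K+a_j\ \ (1\le j\le q),\qquad H=(r+1)K+b.$$
Write $g(C)=\sum_{j\in C}g_j$. The answer is yes exactly when $g(C)=H$ for some $C\subseteq\{0,\dots,q\}$ containing $0$.

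The clauses of the inequality
$$\sum_{j=0}^qg_j(1-x_j)\le H-1\tag{12}$$
are $\bigvee_{j\in C}x_j$, where $C$ ranges over the minimal sets with $g(C)\ge H$. Define $v_j=g_j$ for $j\ge1$, and $v_0=g_0-H-1<0$. The sum of $v$ over such a set $C$ is $g(C)$ if $0\notin C$, and $g(C)-H-1$ otherwise. Every set of weight exactly $H$ is minimal. Hence $v(c)\ge0$ holds for all clauses $c$ of (12) if and only if the answer is no.

Now add a variable $z$ and the unit clause $(z)$, which imposes $y_z\ge0$. Using the pairs of clauses from Example 2, repeatedly introduce a new variable as a copy of an earlier one or as the sum of two earlier ones. By binary expansion, polynomially many such variables suffice to produce the values $|v_j|y_z$ for $0\le j\le q$. Link the corresponding variables to $\overline x_0,x_1,\dots,x_q$ by copy clauses. The added clauses alone define a cone that is a single ray. Its generator has full support and agrees with $v$ on $x_0,\dots,x_q$.

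Together with (12), they form a system with $\rho<2$. Its cone is that ray if the answer is no, and $\{0\}$ if the answer is yes. This proves both assertions.

(ii): Given a Subset Sum instance, consider the 0-1 system
$$z+\sum_{j=1}^q2a_jx_j\ge2b+1,\qquad -z\ge0,\qquad x_j\ge1,\quad -x_j\ge0\quad(1\le j\le q).$$
Because of its unit clauses, the only candidate for a non-trivial locally fixable assignment is $z=0$. This assignment is locally fixable exactly when $z$ occurs in no clause of the first inequality, and it is then linear. By the argument for (11), $z$ occurs in such a clause exactly when $\sum_ja_jx_j=b$ for some $x\in\{0,1\}^q$.

Thus the output of the algorithm is trivial if and only if the Subset Sum instance is solvable. This gives the first assertion. Since $\rho\le2b$, the running time in the second assertion would solve Subset Sum in time $b^{1-\delta/2}\mathrm{poly}(q)$, contrary to [1]. □

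By Theorems 3 and 5(i), the 0-1 systems that linear reduction assigns completely can be solved in strongly polynomial time, although recognizing them is coNP-hard.
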